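\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Deg}{Deg}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\dig}{dig}
\allowdisplaybreaks

\title{Digital Blind Box with Groupwise Keys: The Capacity Exponent of Random Symmetric Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

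\begin{document}
\maketitle

\begin{abstract}
In random symmetric private information retrieval (RSPIR), also called the digital blind box, a user who sends no query obtains one uniformly random message out of $K$. The databases must not learn which one, and the user must learn nothing about the others. Randomness common to all databases cannot hide the draw from them. We ask what is gained if, in addition to it, certain groups of databases share independent keys. For any fixed number of replicated, honest-but-curious databases, any key pattern and any collusion pattern, we show that the optimal download per message symbol is $K^{1-\kappa+o(1)}$ when the message length and the field size are unrestricted. Here $\kappa$ is an explicit max-min expression in the two patterns. Without collusion, the exponent $1-\kappa$ is the reciprocal of the Helly number of the key pattern. Thus, it is $\frac12$ for any number of databases without groupwise keys, and $\frac13$ for three databases with pairwise keys. When every group has a key, $\kappa$ equals the capacity of ordinary SPIR under the same collusion pattern. The converse covers nonlinear schemes and all message lengths. Messages of length polynomial in $K$ suffice to come within any fixed distance of the optimal exponent. We do not determine the $K^{o(1)}$ factor.
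\end{abstract}

\section{Introduction}

The buyer of a blind box does not choose the prize, and the seller does not know it. A physical machine achieves this by mixing sealed capsules. A digital seller has to produce the draw from random bits that its own computers hold. If it runs several computers, it may give each of these bits to one of them, to all of them, or to a group in between. This paper is about how that choice determines the cost of delivering the prize.

In private information retrieval (PIR) \cite{CGKS}, a user fetches a chosen message from $N$ replicated databases while hiding its index. Symmetric PIR (SPIR) \cite{GIKM} also hides the other messages from the user. The capacity of SPIR is $1-\frac1N$ without collusion \cite{SJ} and is known for every collusion pattern \cite{CLK}. It does not depend on the number of messages $K$. Even for one-bit messages, two databases need only $2^{O((\log\log K)^2)}$ bits of communication \cite{BPP}. All these schemes rely on correlated queries prepared by the user.

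Wang and Ulukus \cite{WU} modeled the blind box by removing the queries, and named the problem random SPIR (RSPIR). They treated two databases, studied the capacity for $K\le4$, and gave a scheme for general $K$ that downloads $K$ symbols per message symbol. The problem without database privacy was introduced by Gentry et al.\ \cite{GHMNY} as random-index PIR. For two servers and no queries, Kolby et al.\ \cite{KRSY} proved a square-root lower bound and gave a sublinear scheme. The last two papers also consider correlated randomness that is prepared in advance.

The model of \cite{WU} has two kinds of randomness. Private coins select the answers and hide the draw, while common randomness protects the remaining messages. With three or more databases there is a third kind, namely a key known to some of them. Such keys need no trusted dealer, since one member of a group can generate the key and pass it to the others, and they are a standard resource in secure computation \cite{CDI}. For SPIR with queries on graph-replicated storage, the placement of randomness was studied in \cite{MU}, where its role is to provide database privacy. In RSPIR, groupwise keys can take over part of the role of the missing queries. We ask how large this part is.

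In this paper, we determine the exponent of $K$ in the optimal download for every fixed key pattern and collusion pattern, with long messages. Without collusion, the download per message symbol is $K^{1/h+o(1)}$, where $h$ is the Helly number of the key pattern. If every group has a key, it is
\begin{align}
K^{\,1-C_{SPIR}+o(1)},
\end{align}
where $C_{SPIR}$ is the SPIR capacity under the same collusion pattern. Hence, the capacity with queries reappears as an exponent when the queries are removed.

The closest earlier techniques come from the generalized addressing function \cite{BGKL,PRS}. There, $N$ players know a table of $K$ bits, player $i$ sees all of $a_1,\dots,a_N$ except $a_i$, and a referee who knows the $a_i$ must learn entry $a_1+\dots+a_N$ from simultaneous messages. For fixed $N$, this requires $\Omega(K^{1/N})$ bits. The upper bounds known to us have larger exponents, such as $0.73$ for two players and addition of binary vectors \cite{AL}. We attain the exponent $\frac1N$ for long table entries. Our converse must also handle every rule for forming the index from the keys, and not only addition.

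The converse uses the sampling idea of \cite{BGKL,PRS,KT}. The new step is to choose the number of samples of each key according to the scheme, by a minimax argument over the marginal vectors familiar from convex games \cite{Shapley}. The achievable scheme splits the degree of a polynomial among the databases as in \cite{BGKL,AL}, and stores a message in many derivatives at one point as in multiplicity codes \cite{KSY}. With ordinary degrees, this loses in the exponent. We remove the loss by using many copies of the variables with rapidly increasing weights, a device from Diophantine approximation \cite{Roth,EV,Nakamaye}.

\section{RSPIR with Groupwise Keys: Problem Formulation}

Each of $N\ge2$ databases stores the messages $W=(W_0,\dots,W_{K-1})$, $K\ge2$, which are independent and uniform over $\F_p^L$ for a prime $p$. Entropies are in $p$-ary units, and $\log$ has base $2$. As in \cite{WU}, all databases share common randomness $\cS$ and follow the protocol.

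A \emph{key pattern} $\cE$ is a family of nonempty subsets of $[N]$ that contains all singletons. For each $e\in\cE$, a key $R_e$ is known exactly to the databases in $e$. The singleton keys are the private coins. The variables $W$, $\cS$ and $R_e$, $e\in\cE$, are mutually independent. The scheme may choose any finitely supported distributions for $\cS$ and for the keys. We write $R_J=(R_e)_{e\in J}$, $R=R_{\cE}$ and $\cE_i=\{e\in\cE:i\in e\}$.

A \emph{collusion pattern} $\cP$ is a family of nonempty proper subsets of $[N]$, called coalitions, whose union is $[N]$. A family $J\subseteq\cE$ is \emph{exposed} if a single coalition knows all of its keys, i.e., if some $\cT\in\cP$ meets every $e\in J$.

Database $i$ receives nothing and sends an answer $A_i\in\F_p^{D_i}$ with
\begin{align}
\text{[deterministic answer]}\quad H(A_i|W,\cS,R_{\cE_i})=0. \label{det}
\end{align}
From the answers, the user computes an index $\theta$ and the corresponding message,
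\begin{align}
\text{[random reliability]}\quad H(\theta,W_\theta|A_{1:N})=0. \label{rel}
\end{align}
The index must be uniform on $\{0,\dots,K-1\}$ and hidden from every coalition,
\begin{align}
\text{[user privacy]}\quad \theta\text{ is uniform, and } I(\theta;W,\cS,R_J)=0 \text{ for all exposed } J. \label{up}
\end{align}
Finally, with $W_{\bar\theta}$ denoting the other $K-1$ messages,
\begin{align}
\text{[database privacy]}\quad I(W_{\bar\theta};A_{1:N}|\theta)=0. \label{dp}
\end{align}

A scheme is valid if it satisfies \eqref{det}--\eqref{dp}. Its download cost is $D=\sum_iD_i$. The capacity $C_{RSPIR}$ is the supremum of $L/D$ over all $p$, $L$ and valid schemes. The setting of \cite{WU} corresponds to $N=2$ and $\cE=\cP=\{\{1\},\{2\}\}$, with the two answer indices as keys.

For a probability vector $y$ on $[N]$, let $y(e)=\sum_{i\in e}y_i$. Define
\begin{align}
\kappa=\max_y\ \min_{\cT\in\cP}\ \max_{e\in\cE:\,e\cap\cT=\emptyset}y(e)
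=\max_y\ \max_{\cF\subseteq\cE\text{ not exposed}}\ \min_{e\in\cF}y(e). \label{kappa}
\end{align}
The two expressions agree because, for a fixed $y$, each is at least $c$ exactly when $\{e:y(e)\ge c\}$ is not exposed. The uniform $y$ gives $\kappa\ge\frac1N$. A coalition containing a database of largest weight gives $\kappa\le1-\frac1N$.

\section{Main Results}

\begin{theorem}\label{thm:main}
For every $N\ge2$ there is a constant $c$ such that, for all patterns $\cE,\cP$ on $[N]$ and all sufficiently large $K$,
\begin{align}
\frac{K^{1-\kappa}}{c\,(\log K)^{|\cE|}}\ \le\ \frac1{C_{RSPIR}}\ \le\ K^{1-\kappa}\,2^{c(\log K)^{2/3}\log\log K}. \label{main}
\end{align}
The infimum of the total randomness $H(\cS,R)/L$ over valid schemes is also $K^{1-\kappa+o(1)}$.
\end{theorem}

\begin{theorem}\label{thm:short}
Fix $N,\cE,\cP$ and $\eta>0$. For all sufficiently large $K$, there is a valid scheme with $D/L\le K^{1-\kappa+\eta}$ in which $L$ and $p$ are at most $K^{O(1)}$. The implied constant depends on $N$ and $\eta$.
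\end{theorem}

The lower bounds are proved in Section~\ref{sec:conv}, and the schemes are constructed in Section~\ref{sec:ach}. We first evaluate the exponent. The \emph{Helly number} $h$ of $\cE$ is the largest size of an inclusion-minimal subfamily with empty intersection.

\begin{corollary}\label{cor}
For fixed $N$, the exponent $1-\kappa$ in Theorem~\ref{thm:main} takes the following values.
\begin{enumerate}
\item If the databases do not collude, it is $1/h$.
\item If the groups with keys are those of size at most $g$, and any $T<N$ databases may collude, it is $T/\min\{N,T+g\}$.
\item If every nonempty proper subset of $[N]$ has a key, it is $1-C_{SPIR}(\cP)$, where $C_{SPIR}(\cP)$ is the capacity of SPIR under the collusion pattern $\cP$ with unlimited common randomness.
\end{enumerate}
\end{corollary}

\begin{Proof}
1) Here $\cF$ is not exposed exactly when its intersection is empty, and in \eqref{kappa} we may take $\cF$ minimal. Let $s=|\cF|$. Each database lies in at most $s-1$ members of $\cF$, so $\sum_{e\in\cF}y(e)\le s-1$ and $\min_{e\in\cF}y(e)\le1-\frac1s$. By minimality, for each $e\in\cF$ some database lies in every member except $e$. These $s$ databases are distinct, and the uniform distribution on them gives equality.

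2) Let $s=\min\{g,N-T\}$. Any set of at most $s$ databases outside the $T$ heaviest has weight at most $s/(T+s)$. The uniform distribution on $T+s$ databases attains this value against every coalition. Hence, $\kappa=s/(T+s)$.

3) The best key against $\cT$ is its complement, so $\kappa=1-\min_y\max_{\cT}y(\cT)=1-1/F^*$, where $F^*$ is the maximum of $\sum_iy_i$ over nonnegative vectors with $y(\cT)\le1$ for all $\cT\in\cP$. By \cite[Theorem~1]{CLK}, $C_{SPIR}(\cP)=1-1/F^*$.
\end{Proof}

\begin{remark}
Additional databases raise the capacity of SPIR. In RSPIR without collusion and without groupwise keys, the exponent stays at $\frac12$ for every fixed $N$. If pairwise keys are placed on the edges of a graph, the exponent is $\frac13$ when the graph has a triangle and $\frac12$ otherwise. Thus, three keys on a triangle do better, for large $K$, than all the keys of any fixed bipartite graph.
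\end{remark}

\begin{remark}
Independence of the keys is essential. A trusted dealer could distribute SPIR queries for a random index, and the rate for long messages would then be independent of $K$. By Theorem~\ref{thm:main}, groupwise keys cannot imitate such a dealer, however long they are. The download is always at least $K^{1/N-o(1)}L$.
\end{remark}

\begin{remark}
In our scheme, $\theta$ is the sum of the keys in use modulo $K$, and decoding succeeds for all key values. Taking these keys on the sets $[N]\setminus\{i\}$ solves the generalized addressing problem over $\Z_K$ with $K^{1/N+o(1)}$ transmitted symbols per symbol of a long entry. We make no achievability claim for one-bit entries. The exact capacity for a given $K$, which is asked for in \cite{WU}, is also not settled here.
\end{remark}

\section{Converse Proof}\label{sec:conv}

We will draw $2^{x_e}$ copies of each key $R_e$ and run the scheme on all combinations of these copies. Writing $x(J)=\sum_{e\in J}x_e$, database $i$ then produces only $2^{x(\cE_i)}$ answers. The task is to keep this number near $K^\kappa$ while the runs still reveal many different messages.

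Let $\Xi=(W,\cS)$. By \eqref{det} and \eqref{rel}, $\theta$ is a function of $(\Xi,R)$. At an outcome $(\xi,r)$ of positive probability with $\theta=k$, define the information density
\begin{align}
\imath(J)=\log\big(K\,P(\theta=k|\xi,r_J)\big)=\log\frac{P(r_J|\xi,k)}{P(r_J)},\qquad J\subseteq\cE. \label{dens}
\end{align}
The second equality is Bayes' rule, since $\theta$ is uniform given $\Xi$ and $R$ is independent of $\Xi$. We have $\imath(\cE)=\log K$. By \eqref{up}, $\imath(J)=0$ for every exposed $J$.

\begin{lemma}\label{lem:alloc}
There are a number $\Gamma=\kappa\log K+O_N(1)$ and a deterministic vector $x\in\Z_{\ge0}^{\cE}$ such that $x(\cE_i)\le\Gamma$ for all $i$, and the event
\begin{align}
\cG=\{\imath(J)\le x(J)\text{ for all }J\subseteq\cE\}
\end{align}
has probability at least $\frac12(\Gamma+1)^{-|\cE|}$.
\end{lemma}

\begin{Proof}
For an ordering $\pi$ of $\cE$, let $J_e$ be the set of predecessors of $e$, and put
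\begin{align}
x^\pi_e=\imath(J_e\cup\{e\})-\imath(J_e)=\log\frac{P(r_e|\xi,k,r_{J_e})}{P(r_e)}.
\end{align}
Then $x^\pi(\cE)=\log K$. By the chain rule and the independence of the keys, for every $J$,
\begin{align}
\E\big[2^{\imath(J)-x^\pi(J)}\,\big|\,\xi,k\big]
=\sum_{r:\,P(r|\xi,k)>0}P(r_J|\xi,k)\prod_{e\notin J}P(r_e|\xi,k,r_{J_e})\le1. \label{exp1}
\end{align}
For the inequality, extend the conditional distributions arbitrarily outside the support and sum over all $r$: first over the $r_e$ with $e\notin J$ in reverse order, and then over $r_J$. The same calculation with $J=\{e\}$ and with $P(r_e)$ in place of $P(r_J|\xi,k)$ gives $\E[2^{-x^\pi_e}]\le1$.

Let $c_0=\log\big(2\,|\cE|!\,(2^{|\cE|}+|\cE|)\big)$ and $\tilde x^\pi_e=x^\pi_e+c_0$. By Markov's inequality and a union bound, with probability at least $\frac12$,
\begin{align}
\tilde x^\pi_e\ge0\quad\text{and}\quad\tilde x^\pi(J)\ge\imath(J)\qquad\text{for all }\pi,e,J. \label{good}
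\end{align}

Fix an outcome satisfying \eqref{good}. For any probability vector $y$, the family $J^*=\{e:y(e)>\kappa\}$ is exposed by \eqref{kappa}. Choose $\pi$ to list $J^*$ first. All subfamilies of $J^*$ are exposed, so $x^\pi_e=0$ for $e\in J^*$. Therefore,
\begin{align}
\sum_iy_i\,\tilde x^\pi(\cE_i)=\sum_ey(e)\,\tilde x^\pi_e
\le c_0|J^*|+\kappa\sum_{e\notin J^*}\tilde x^\pi_e
\le\kappa\log K+c_0|\cE|.
\end{align}
Apply the minimax theorem to the matrix $(\tilde x^\pi(\cE_i))_{i,\pi}$. It yields a convex combination $\tilde x$ of the vectors $\tilde x^\pi$ with $\tilde x(\cE_i)\le\kappa\log K+c_0|\cE|$ for all $i$ simultaneously. This combination also satisfies the inequalities in \eqref{good}. Rounding up gives a nonnegative integer vector $x$ with $x(J)\ge\imath(J)$ for all $J$ and $x(\cE_i)\le\Gamma:=\kappa\log K+(c_0+1)|\cE|$.

This vector depends on the outcome, but its entries lie in $[0,\Gamma]$, so it takes at most $(\Gamma+1)^{|\cE|}$ values. Its most probable value proves the lemma.
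\end{Proof}

Fix this $x$. Draw $\Xi$ once, and draw $2^{x_e}$ independent copies of each $R_e$. A \emph{run} selects one copy of each key, so there are $\nu=2^{x(\cE)}$ runs, each distributed as in the scheme. Let $Z_k$ count the runs in which $\cG$ occurs and $\theta=k$. Condition on $\Xi=\xi$ and put $\gamma_k=P(\cG,\theta=k|\xi)$. Then $\E[Z_k|\xi]=\nu\gamma_k$.

Fix a run and the values of its keys, and suppose that it is counted by $Z_k$. At most $\nu2^{-x(J)}$ runs select the same copy as this one exactly on $J$. Each of them has index $k$ with conditional probability $2^{\imath(J)}/K\le2^{x(J)}/K$. Summing over $J$,
\begin{align}
\E[Z_k^2|\xi]\le\nu\gamma_k\cdot\frac{2^{|\cE|}\nu}{K}.
\end{align}
By the Cauchy--Schwarz inequality, $P(Z_k>0|\xi)\ge2^{-|\cE|}K\gamma_k$. Let $\Theta$ be the set of indices obtained in all runs. Summing over $k$ and averaging over $\xi$ gives
\begin{align}
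\E|\Theta|\ge2^{-|\cE|}K\,P(\cG). \label{many}
\end{align}

Let $\mathbf R$ denote all copies of the keys, and let $\mathbf A$ denote all answers. By \eqref{rel}, they determine $\Theta$ and the messages indexed by $\Theta$. Hence, $H(W|\mathbf A,\mathbf R)\le(K-\E|\Theta|)L$, and
\begin{align}
L\,\E|\Theta|\le I(W;\mathbf A|\mathbf R)\le\sum_i2^{x(\cE_i)}H(A_i)\le2^\Gamma\sum_iH(A_i), \label{ent}
\end{align}
where the second inequality uses \eqref{det}. Combining Lemma~\ref{lem:alloc}, \eqref{many} and \eqref{ent},
\begin{align}
D\ge\sum_iH(A_i)\ge\frac{KL}{2^{\Gamma+|\cE|+1}(\Gamma+1)^{|\cE|}}\ge\frac{K^{1-\kappa}L}{c\,(\log K)^{|\cE|}}. \label{conv}
\end{align}
This is the lower bound in \eqref{main}. It does not use database privacy, and it remains valid if the user is told all the keys free of charge.

Next, we bound the randomness. Since $\theta$ is a function of the answers and is independent of $W$, \eqref{dp} gives $I(W;A_{1:N})=I(W;A_{1:N}|\theta)\le L$. Thus, by \eqref{det},
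\begin{align}
H(\cS,R)\ge H(A_{1:N}|W)\ge\frac1N\sum_iH(A_i)-L.
\end{align}
By \eqref{conv} and $\kappa<1$, this is at least $K^{1-\kappa-o(1)}L$.

\section{Achievability}\label{sec:ach}

We first bound the order to which a polynomial can vanish on a grid. This bound lets us store one message at each grid point and gives a linear scheme without database privacy. We then add database privacy and choose the parameters.

\subsection{Vanishing of Weighted Polynomials}

Let $1=w_1\le\dots\le w_n$ be integers. A variable whose first index is $\ell$ has weight $w_\ell$. The weight of a monomial $x^\alpha$, and of the derivative $\partial^\alpha$, is the sum of the weights of its variables with multiplicity. We write $\deg f$ for the largest weight of a monomial of $f$, and $\ord_\xi f$ for the smallest weight of a monomial of $f(\xi+x)$. Both are additive on products. In characteristic zero, $\ord_\xi f$ is the smallest weight of a derivative with $\partial^\alpha f(\xi)\ne0$.

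The first lemma is Roth's lemma \cite{Roth} for a point with transcendental coordinates. We include its proof, which is Roth's Wronskian argument. It uses the following criterion \cite[Proposition~6.3.10]{BG}: if complex polynomials $\phi_1,\dots,\phi_r$ are linearly independent, then there are partial derivatives $\Delta_1,\dots,\Delta_r$, each of ordinary order less than $r$, with $\det(\Delta_a\phi_b)\ne0$. In one variable, one may take the derivatives of orders $0,\dots,r-1$.

\begin{lemma}\label{lem:roth}
For every $n\ge1$ and $0<\delta<1$, there are weights with the following property. If $\Omega$ is a field containing $\C$ and no coordinate of $\xi\in\Omega^n$ lies in $\C$, then $\ord_\xi f\le\delta\deg f$ for all nonzero $f\in\C[x_1,\dots,x_n]$.
\end{lemma}

\begin{Proof}
For $n=1$, we have $f(\xi)\ne0$. For $n>1$, choose $w_1,\dots,w_{n-1}$ by induction for $\delta^2/32$, and choose $w_n\ge2w_{n-1}/\delta$. Let $d=\deg f$, and suppose that $\ord_\xi f>\delta d$.

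Write $f=\sum_{b=1}^r\phi_b(x_1,\dots,x_{n-1})\psi_b(x_n)$ with $r$ minimal. Then both families are linearly independent, and $(r-1)w_n\le d$. By the criterion, there are nonzero determinants $\Phi=\det(\Delta_a\phi_b)$ and $\Psi=\det(\psi_b^{(j)})$, where $0\le j<r$. Their product is
\begin{align}
\Phi\Psi=\det\big(\Delta_a\partial_n^jf\big)_{1\le a\le r,\ 0\le j<r}. \label{wr}
\end{align}
Thus, $\deg\Phi\le rd$. Since $\Psi(\xi_n)\ne0$, induction gives $\ord_\xi(\Phi\Psi)\le\delta^2rd/32$.

On the other hand, $\Delta_a$ has weight at most $(r-1)w_{n-1}\le\delta d/2$. If $j\le\delta(r-1)/4$, then $\partial_n^j$ has weight at most $\delta d/4$, so every entry in column $j$ of \eqref{wr} has order greater than $\delta d/4$. There are at least $\max\{1,\delta(r-1)/4\}\ge\delta r/8$ such columns. Hence, $\ord_\xi(\Phi\Psi)>\delta^2rd/32$, a contradiction.
\end{Proof}

The next lemma is a variant of Dyson's lemma \cite{EV,Nakamaye}, with a bound on the weighted total degree in place of bounds on the individual degrees. We need its constant $q^{-1/n}$, so we prove it in full.

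\begin{lemma}\label{lem:grid}
Let $q\ge2$ and $n\ge1$ be integers, and let $q^{-1/n}<\rho<1$. There are weights such that the following holds for every $m\ge1$. For each nonzero complex polynomial $f$ in an $n\times m$ matrix of variables, there is $z\in\{0,\dots,q-1\}^m$ with $\ord_{\mathbf1z^\top}f\le\rho\deg f$. Here $\mathbf1z^\top$ is the matrix all of whose rows equal $z$.
\end{lemma}

\begin{Proof}
Take the weights of Lemma~\ref{lem:roth} for $\delta=\rho-q^{-1/n}$. We start with $m=1$.

We use three standard facts \cite[Section~8.4 and Corollary~12.4]{Fulton} about an effective cycle of pure dimension in $\C^n$. Its multiplicity at a point is at most its degree. Intersecting it properly with the divisor of a polynomial multiplies its degree by at most the ordinary degree of that polynomial. The same operation multiplies its multiplicity at a point by at least the ordinary order of the polynomial there.

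To obtain weighted versions, consider for $c\in\{0,\dots,q-1\}$ the finite flat map
\begin{align}
\varphi_c:\C^n\to\C^n,\qquad\varphi_c(\zeta)=(c+\zeta_1^{w_1},\dots,c+\zeta_n^{w_n}).
\end{align}
For an irreducible variety $Y\subseteq\C^n$, let $\Deg Y$ be the degree of the cycle $\varphi_c^*Y$, and let $\mult_cY$ be the multiplicity of this cycle at the origin. Extend both linearly to cycles.

The number $\Deg Y$ does not depend on $c$. Indeed, through $\varphi_c$, the ring $\C[\zeta]$ is free over $\C[x]$ with basis $\zeta^\alpha$, $0\le\alpha_\ell<w_\ell$. The ordinary degree of $\sum_\alpha\zeta^\alpha g_\alpha(x)$ is $\max_\alpha(|\alpha|+\deg g_\alpha)$, where $|\alpha|=\sum_\ell\alpha_\ell$. Hence, the affine Hilbert function of the scheme $\varphi_c^{-1}(Y)$ is $r\mapsto\sum_\alpha H_Y(r-|\alpha|)$, where $H_Y(r)$ is the dimension of the space of restrictions to $Y$ of polynomials with $\deg g\le r$. This function does not involve $c$.

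The polynomial $g\circ\varphi_c$ has ordinary degree $\deg g$ and ordinary order $\ord_{c\mathbf1}g$ at the origin. Flat pullback commutes with intersection with a divisor \cite[Section~1.7 and Proposition~2.3]{Fulton}. So, if $g$ does not vanish identically on $Y$ and $Y\cdot g$ denotes the intersection cycle, the three facts give
\begin{align}
\mult_cY\le\Deg Y,\qquad
\Deg(Y\cdot g)\le\deg g\,\Deg Y,\qquad
\mult_c(Y\cdot g)\ge\ord_{c\mathbf1}g\,\mult_cY. \label{bez}
\end{align}
Moreover, $\mult_cY=0$ unless $c\mathbf1\in Y$.

Let $d=\deg f$, and suppose that $\ord_{c\mathbf1}f>\rho d$ for every $c$. We construct irreducible varieties $Y_j$ of codimension $j=0,\dots,n$ such that
\begin{align}
\sum_c\mult_cY_j\ge q^{1-j/n}\Deg Y_j, \label{ratio}
\end{align}
with strict inequality for $j\ge1$. The variety $Y_0=\C^n$ gives equality. Suppose that $Y_j$ is given and $j<n$. By \eqref{ratio} and the first inequality in \eqref{bez}, $Y_j$ contains at least two of the points $c\mathbf1$. Therefore, no coordinate is constant on $Y_j$. Lemma~\ref{lem:roth}, applied to the generic point of $Y_j$, gives a derivative $g=\partial^\alpha f$, with $\partial^\alpha$ of weight at most $\delta d$, that does not vanish identically on $Y_j$. We have $\deg g\le d$ and $\ord_{c\mathbf1}g>q^{-1/n}d$ for all $c$. By \eqref{bez} and \eqref{ratio},
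\begin{align}
\sum_c\mult_c(Y_j\cdot g)>q^{1-(j+1)/n}\,d\,\Deg Y_j\ge q^{1-(j+1)/n}\Deg(Y_j\cdot g).
\end{align}
So the cycle $Y_j\cdot g$ is nonzero, and one of its components $Y_{j+1}$ satisfies \eqref{ratio} strictly. At the end, $Y_n$ is a point with $\sum_c\mult_cY_n>\Deg Y_n$. At most one term of this sum is nonzero, which contradicts \eqref{bez}. This proves the case $m=1$.

For $m>1$, we use induction as in the Schwartz--Zippel lemma with multiplicities \cite{DKSS}. Let $b$ be the weighted degree of $f$ in the last column, and let $f'\ne0$ be the coefficient of a monomial of weight $b$ in that column. Then $\deg f'\le\deg f-b$. By induction, there are a grid point $z'$ and a derivative $\partial^\alpha$ in the first $m-1$ columns, of weight at most $\rho(\deg f-b)$, with $\partial^\alpha f'(\mathbf1z'^\top)\ne0$. Thus, $\partial^\alpha f(\mathbf1z'^\top,\cdot)$ is a nonzero polynomial of weighted degree at most $b$. By the case $m=1$, it has order at most $\rho b$ at some $c\mathbf1$. The point $z=(z',c)$ has the required property.
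\end{Proof}

\subsection{A Scheme without Database Privacy}\label{sec:lin}

Fix $y$ and a family $\cF=\{e_1,\dots,e_t\}$ that attain the second maximum in \eqref{kappa}. Thus, $\cF$ is not exposed, $t\ge2$, and $y(e_j)\ge\kappa$ for all $j$. Choose integers $q\ge2$, $n\ge1$, $m\ge t$ and a real number $0<\epsilon<1-q^{-1/n}$. Take the weights of Lemma~\ref{lem:grid} for $\rho=q^{-1/n}+\epsilon$, and set
\begin{align}
Q=q^m,\qquad\tau=\ln Q,\qquad d=\Big\lceil\frac{m+1}{\epsilon}\sum_\ell w_\ell\Big\rceil,\qquad u=(1-\rho)d.
\end{align}

Let $X$ be an $n\times(m+1)$ matrix of variables, with columns $0,\dots,m$. Over a field $\F$, let $V$ be the span of the monomials of weight exactly $d$, and let $L=\dim V$. For a subspace $U\subseteq\F^{m+1}$ spanned by $v_1,\dots,v_s$, the \emph{degree of $f$ along $U$}, written $\deg_Uf$, is the weighted degree of
\begin{align}
f(X+\lambda_1v_1^\top+\dots+\lambda_sv_s^\top)
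\end{align}
in the entries of $\lambda_1,\dots,\lambda_s$. Here each $\lambda_j$ is a column of $n$ new variables with weights $w_1,\dots,w_n$. The value does not depend on the spanning set, because a linear substitution among variables of equal weight cannot raise the degree. For $b>0$, define the linear subspace
\begin{align}
V(U,b)=\{f\in V:\deg_Uf<b\}.
\end{align}
We write $\deg_z$ and $V(z,b)$ when $U$ is spanned by one vector $z$. Let $\mathcal Z=\{1\}\times\{0,\dots,q-1\}^m$.

The message at $z\in\mathcal Z$ will be stored in the coset of $f$ modulo $V(z,u)$, and a database will send cosets modulo spaces $V(U,\kappa u)$. The next three lemmas deal with storage, decoding and answer length, in this order.

\begin{lemma}\label{lem:store}
Over $\C$, we have $\bigcap_{z\in\mathcal Z}V(z,u)=\{0\}$.
\end{lemma}

\begin{Proof}
Let $0\ne f\in V$. The substitution $X\mapsto X+\lambda z^\top$ preserves the ordinary degree in each row, when the $\ell$th entry of $\lambda$ is counted in row $\ell$. Components of $f$ with different row degrees therefore do not cancel, and we may assume that $f$ is homogeneous in each row.

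Setting column $0$ to $\mathbf1$ then gives a nonzero polynomial $g(X')$ in the remaining columns, with $\deg g\le d$. By Lemma~\ref{lem:grid}, there is $z=(1,z')\in\mathcal Z$ such that $g(X'+\mathbf1z'^\top)$ contains a monomial $X'^\alpha$ of weight at most $\rho d$. This polynomial is obtained from $f(X+\lambda z^\top)$ by setting column $0$ of $X$ to zero and $\lambda=\mathbf1$. So $f(X+\lambda z^\top)$ contains a monomial $\lambda^\beta X'^\alpha$. Its total weight is $d$, and hence $\deg_zf\ge d-\rho d=u$.
\end{Proof}

\begin{lemma}\label{lem:dec}
Over any field, let $z=v_1+\dots+v_t$, and let $U_i$ be the span of the $v_j$ with $i\in e_j$. Then $\bigcap_{i=1}^NV(U_i,\kappa u)\subseteq V(z,u)$.
\end{lemma}

\begin{Proof}
Let $f$ lie in the intersection. Consider a monomial of $f(X+\sum_j\lambda_jv_j^\top)$, and let $\mu_j$ be its weight in $\lambda_j$. For each $i$, this polynomial arises from $f(X+\sum_{j:\,i\in e_j}\lambda_jv_j^\top)$ by a substitution for $X$ that involves only the other $\lambda_j$. Hence, $\sum_{j:\,i\in e_j}\mu_j<\kappa u$. Averaging over $i$ with the weights $y_i$,
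\begin{align}
\kappa\sum_j\mu_j\le\sum_jy(e_j)\mu_j=\sum_iy_i\sum_{j:\,i\in e_j}\mu_j<\kappa u.
\end{align}
Setting all $\lambda_j$ equal now gives $\deg_zf<u$.
\end{Proof}

\begin{lemma}\label{lem:size}
Over any field, if $\dim U\le t$, then
\begin{align}
\frac{\dim\big(V/V(U,\kappa u)\big)}{L}\le Q^{-\kappa}\,\tau^{tn}\exp\Big(1+\frac{\tau^2}{2mn}+3mn\epsilon\Big).
\end{align}
\end{lemma}

\begin{Proof}
Let $s=\dim U$. If $s=0$, the quotient is zero. Otherwise, apply the same linear change of coordinates to every row, so that $U$ becomes a coordinate subspace. The dimension of the quotient is then the number of monomials of weight $d$ that have weight at least $\kappa u$ in $s$ specified columns.

Since $s\le m$, we can delete a variable of weight $1$ outside these columns. The monomials then correspond to the points $\alpha\in\Z_{\ge0}^M$ of weight at most $d$, where $M=n(m+1)-1$. Let $\Sigma_b$ be the simplex of points in $\mathbb R_{\ge0}^M$ of weight at most $b$. The cubes $\alpha+[0,1)^M$ cover $\Sigma_d$, so $L\ge\operatorname{vol}\Sigma_d$. By the choice of $d$, the cubes of the monomials being counted lie in the part of $\Sigma_{(1+\epsilon)d}$ where the $sn$ specified coordinates have weight at least $\kappa u$.

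For a uniform point of $\Sigma_b$, the weight of $sn$ specified coordinates, divided by $b$, is distributed as the $sn$th smallest of $M$ independent uniform variables on $[0,1]$. Put $\beta=\kappa(1-\rho)$, and let $B$ be binomial with parameters $M$ and $\beta/(1+\epsilon)$. Since $\tau>1$, the ratio in the lemma is at most
\begin{align}
(1+\epsilon)^MP(B<sn)
&\le(1+\epsilon)^M\tau^{tn}\,\E[\tau^{-B}]\\
&=\tau^{tn}\big(1+\epsilon-\beta(1-1/\tau)\big)^M\\
&\le\tau^{tn}\exp\big(2mn\epsilon-mn\beta(1-1/\tau)\big), \label{tail}
\end{align}
where \eqref{tail} uses $mn\le M\le2mn$. Finally, $1-\rho=1-\exp(-\tau/(mn))-\epsilon$ gives
\begin{align}
\kappa\tau-\frac{\tau^2}{2mn}-mn\epsilon\le mn\beta\le\tau.
\end{align}
Substituting both bounds in \eqref{tail} proves the lemma.
\end{Proof}

We now give a scheme for arbitrary vectors $Y_0,\dots,Y_{Q-1}\in\F_p^L$. The databases in $e_j$ hold an integer $a_j$. The user knows all the $a_j$ and must recover $Y_\sigma$, where $\sigma=a_1+\dots+a_t\bmod Q$. Let $\dig(k)\in\{0,\dots,q-1\}^m$ be the vector of base-$q$ digits of $k\bmod Q$.

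\emph{Storage.} For $z\in\mathcal Z$, consider the coefficients in $f(X+\lambda z^\top)$ of the monomials with weight at least $u$ in $\lambda$. They are linear forms in $f$ with integer coefficients, and their common kernel is $V(z,u)$. By Lemma~\ref{lem:store}, we can select $L$ of these forms, say $L_z$ of them at $z$, whose matrix has a nonzero integer determinant $\Delta$. Let $p$ be a prime not dividing $\Delta$, and work over $\F_p$ from now on.

Split each $Y_k$ into blocks $Y_{k,z}$ of lengths $L_z$, $z\in\mathcal Z$. For each $r\in\Z_Q$, the map $k\mapsto(1,\dig(k+r))$ is a bijection from $\Z_Q$ to $\mathcal Z$. Let $f_r\in V$ be the unique polynomial such that, for every $k$, the selected forms at $z=(1,\dig(k+r))$ take the values $Y_{k,z}$. As $r$ varies, every block of every $Y_k$ is stored once.

\emph{Answers.} For each $r$, define the integer vectors $v_1=(1,\dig(r+a_1))$ and
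\begin{align}
v_j=\big(0,\ \dig(r+a_1+\dots+a_j)-\dig(r+a_1+\dots+a_{j-1})\big),\qquad2\le j\le t.
\end{align}
Their sum is $z=(1,\dig(\sigma+r))$. A holder of $a_1$ knows $v_1$. A holder of $a_j$, $j\ge2$, knows that the last $m$ entries of $v_j$ lie in $(-q,q)$ and, read as base-$q$ digits, represent $a_j$ modulo $Q$. Each entry is determined modulo $q$ by $a_j$ and the less significant entries, so there are at most $2^m$ candidates for $v_j$. Consequently, database $i$ can list at most $2^{mt}$ candidates for the space $U_i$ of Lemma~\ref{lem:dec}. For each $r$ and each candidate $U$, it sends the coset of $f_r$ modulo $V(U,\kappa u)$, in a fixed basis of the quotient.

\emph{Decoding.} The user selects the cosets that belong to the true spaces $U_i$. By Lemma~\ref{lem:dec}, they determine $f_r$ modulo $V(z,u)$, and hence the block $Y_{\sigma,z}$. Varying $r$ gives all of $Y_\sigma$.

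For fixed $a_1,\dots,a_t$, the answers are linear in $(Y_k)_k$. Pad every coset to the largest length. By Lemma~\ref{lem:size}, the total length $D_0$ of the answers satisfies
\begin{align}
\frac{D_0}{L}\le N\,2^{mt}\,\tau^{tn}\exp\Big(1+\frac{\tau^2}{2mn}+3mn\epsilon\Big)\,Q^{1-\kappa}. \label{D0}
\end{align}

\subsection{Adding Database Privacy}

Assume that $Q\ge tK$ and $p>K^tD_0$. Let the key $R_{e_j}=a_j$ be uniform on $\{0,\dots,K-1\}$, and let all other keys be constant. One holder of each $a_j$ sends it to the user. Then $\sigma=a_1+\dots+a_t<Q$, and we define $\theta=\sigma\bmod K$. Since $\cF$ is not exposed, every coalition misses some $a_j$. This gives user privacy \eqref{up}.

We run the preceding scheme on masked messages and disclose only the masks of message $\sigma$. This follows the oblivious transfer reduction of Naor and Pinkas \cite{NP}. Their masks are pseudorandom. Linear masks suffice here, because the user sees only $D_0$ linear combinations of the masked messages.

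Let $\mathcal B$ be the set of the first $\lceil\log Q\rceil$ primes. Their product is at least $Q$, so distinct elements of $\{0,\dots,Q-1\}$ differ modulo some $b\in\mathcal B$. The common randomness contains independent uniform masks $S_b[r]\in\F_p^{D_0}$ for $b\in\mathcal B$ and $r\in\Z_b$. With public $L\times D_0$ matrices $G_{k,b}$ to be chosen below, the databases apply Section~\ref{sec:lin} to
\begin{align}
Y_k=W_{k\bmod K}+\sum_{b\in\mathcal B}G_{k,b}\,S_b[k\bmod b],\qquad0\le k<Q.
\end{align}

For each $b$, they also disclose $S_b[\sigma\bmod b]$ by the standard private table lookup, see \cite{FKN} and \cite[Lemma~4]{BPP}. Let $Z_0=S_b$, and let $Z_1,\dots,Z_{t-1}$ be fresh uniform tables of the same shape, taken from the common randomness. For $j<t$, one holder of $a_j$ sends the table
\begin{align}
\big(Z_{j-1}[r+a_j]-Z_j[r]\big)_{r\in\Z_b},
\end{align}
and one holder of $a_t$ sends $Z_{t-1}[a_t]$. Adding to this last vector the entry $r=a_{j+1}+\dots+a_t$ of the $j$th table, for all $j<t$, gives $S_b[\sigma\bmod b]$. The $t-1$ transmitted tables are jointly uniform and independent of $S_b$. The last vector is a function of these tables, the keys and $S_b[\sigma\bmod b]$. Thus, the lookups reveal nothing about the remaining masks, which we call \emph{hidden}. The user removes the disclosed masks from $Y_\sigma$ and obtains $W_\theta$, so \eqref{rel} holds.

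It remains to choose the matrices. For fixed $a=(a_1,\dots,a_t)$, write the answers of the linear scheme as
\begin{align}
\Lambda'_aY_\sigma+\Lambda_a(Y_k)_{k\ne\sigma}. \label{split}
\end{align}
Let $\Phi_a$ be the linear map from the hidden masks to their contribution to $(Y_k)_{k\ne\sigma}$. We claim that the $G_{k,b}$ can be chosen so that $\Lambda_a\Phi_a$ has the same image as $\Lambda_a$ for every $a$.

Let $s\le D_0$ be the rank of $\Lambda_a$, and select a nonsingular $s\times s$ submatrix. Its $j$th column corresponds to a symbol $l_j$ of some $Y_{k_j}$ with $k_j\ne\sigma$. Choose $b_j\in\mathcal B$ with $k_j\not\equiv\sigma\pmod{b_j}$, so that $S_{b_j}[k_j\bmod b_j]$ is hidden. Consider the $s\times s$ minor of $\Lambda_a\Phi_a$ that has the same rows, and whose $j$th column corresponds to the $j$th symbol of this hidden mask. It is a polynomial of degree at most $D_0$ in the entries of the $G_{k,b}$. If entry $(l_j,j)$ of $G_{k_j,b_j}$ is $1$ for each $j$ and all other entries are $0$, this minor is the determinant of the selected submatrix. So the polynomial is nonzero. The product of these polynomials over the $K^t$ values of $a$ has degree less than $p$, and hence is nonzero at some point over $\F_p$. This proves the claim.

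Now condition on $a$, on $W$ and on all lookup transmissions. The hidden masks remain uniform. The first term of \eqref{split} is a function of $a$, $W_\theta$ and the disclosed masks. By the claim, the second term is uniform on the image of $\Lambda_a$. Therefore, given $a$, the distribution of all answers depends on $W$ only through $W_\theta$. Since the messages are independent of each other and of $a$, database privacy \eqref{dp} follows.

The lookups, together with the masks, use at most $tD_0\sum_{b\in\mathcal B}b$ symbols of download, and at most as many of common randomness. The keys take $t$ further symbols. As $\sum_{b\in\mathcal B}b=O(\log^3Q)$, we have a valid scheme with
\begin{align}
D=O(tD_0\log^3Q),\qquad H(\cS,R)=O(tD_0\log^3Q), \label{total}
\end{align}
for every prime $p>K^tD_0$ that does not divide $\Delta$.

\subsection{Choice of Parameters}

For Theorem~\ref{thm:main}, take
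\begin{align}
m=n=\lceil(\log K)^{2/3}\rceil,\qquad q=\lceil(tK)^{1/m}\rceil,\qquad0<\epsilon<\min\Big\{\frac1{mn},\,1-q^{-1/n}\Big\}.
\end{align}
Since $t\le2^N$, we have $m\ge t$ for large $K$. Also, $tK\le Q\le2^mtK$, so $\tau=O_N(\log K)$ and $\tau^2/(mn)=O_N((\log K)^{2/3})$. By \eqref{D0} and \eqref{total}, both $D/L$ and $H(\cS,R)/L$ are at most
\begin{align}
K^{1-\kappa}\,2^{O_N((\log K)^{2/3}\log\log K)}.
\end{align}
Together with Section~\ref{sec:conv}, this proves Theorem~\ref{thm:main}.

For Theorem~\ref{thm:short}, fix $q$, then $n$, and then $0<\epsilon<1-q^{-1/n}$, all independent of $K$, such that
\begin{align}
2^t\le q^{\eta/4},\qquad\frac{\ln q}{2n}\le\frac\eta4,\qquad3n\epsilon\le\frac\eta4\ln q.
\end{align}
Let $m=\lceil\log_q(tK)\rceil$, so that $tK\le Q\le qtK$. Then \eqref{D0} and \eqref{total} give $D/L\le K^{1-\kappa+3\eta/4}(\log K)^{O(1)}$, which is at most $K^{1-\kappa+\eta}$ for large $K$.

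The weights in Lemma~\ref{lem:grid} do not depend on $m$. Hence, $d=O(m)$ and $L\le2^{d+n(m+1)}=K^{O(1)}$. The selected linear forms have integer coefficients between $0$ and $q^d$, so $|\Delta|\le L!\,q^{dL}$. Thus, $\Delta$ has at most $K^{O(1)}$ prime divisors. By Chebyshev's estimate for the number of primes, some prime $p$ with $K^tD_0<p\le K^{O(1)}$ does not divide $\Delta$. This proves Theorem~\ref{thm:short}.

\end{document}
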